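# A Short Convergence Proof for Continuous Single-timescale Actor-critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen & Zhao (2025) bound the averaged squared errors of single-timescale actor-critic by $\mathcal O(\log^2T/\sqrt T)+\mathcal O(\epsilon_{\rm app})$, for continuous state-action spaces and Markovian sampling. We give a proof that consists of two lemmas and one completion of squares, and that imports no result on Markov chains or stochastic approximation. One operator inverse supplies both the smoothness of the critic's target and the control of the Markovian noise. The proof uses fewer assumptions and gives the stronger bound $\mathcal O(1/\sqrt T)+\mathcal O(\epsilon_{\rm app}^2)$. We also show that one line of the original pseudocode must be read as the original analysis uses it, since the theorem fails under the literal reading.

## 1. Introduction

An actor-critic method improves a policy while it learns that policy's value function. In the single-timescale version the two stepsizes are proportional, so neither error is negligible when the other is estimated. Markovian sampling adds a second difficulty, because the samples come from chains whose kernels change at every step.

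Chen & Zhao (2025, Theorem 5.1) treat both difficulties for discounted rewards and continuous spaces. Their argument comprises three propositions, nine preliminary lemmas, three noise lemmas based on auxiliary chains, and two implicit error bounds. It also imports a perturbation theorem for Markov chains, the smoothness of the objective, and the smoothness of the critic's target. We know of no shorter proof in this setting. Table 1 places ours next to the closest analyses.

*Table 1.* Analyses of discounted single-timescale actor-critic with a linear critic. Rates omit the approximation error.

| Reference | Sampling | Coupling of the errors | Markovian noise | Rate |
|---|---|---|---|---|
| Chen et al. (2021); Shen & Chen (2022) | i.i.d. | joint potential | absent | $T^{-1/2}$ |
| Olshevsky & Gharesifard (2023) | i.i.d. | small-gain argument | absent | $T^{-1/2}$ |
| Chen & Zhao (2025) | Markovian | two implicit bounds | three auxiliary-chain estimates | $T^{-1/2}\log^2T$ |
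| This paper | Markovian | one deterministic inequality | one telescoping sum | $T^{-1/2}$ |

Three observations shorten the proof.

1. Let $P_\theta$ be the state kernel and $\mathcal E$ the reset kernel. The inverse $(I-P_\theta+\mathcal E)^{-1}$ is smooth in $\theta$, gives the stationary distribution, and solves the Poisson equation. The actor's kernel satisfies $\widehat P_\theta-\mathcal E=\gamma(P_\theta-\mathcal E)$, so one Neumann series serves both chains.

2. The noise can be removed once, for an arbitrary smooth function of the joint iterate, before any error is decomposed. Auxiliary chains and mixing windows are then unnecessary.

3. What remains of the coupling is a pointwise inequality for the mean dynamics.

The statement needs one correction. The actor's temporal-difference (TD) error must use the true successor state, as it does in the analysis of Chen & Zhao. Their pseudocode uses the state after a possible reset. Proposition 5.2 gives a counterexample for that literal version, together with a bound that does hold for it.

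### 1.1. Related Work

**Actor-critic methods.** Combining the objective and the squared critic error in one potential, and exploiting smoothness of the critic's target, are ideas of Chen et al. (2021) and Shen & Chen (2022). Our Lyapunov function has their form. Olshevsky & Gharesifard (2023) use a small-gain argument, and Chen & Zhao (2023) treat Markovian sampling with average reward. Luo & Li (2022) obtain smoothness on finite spaces from products and inverses of bounded Lipschitz maps; we apply such rules to operators. Hamza & Chen (2026) prove last-iterate optimality bounds for a different, tabular off-policy algorithm.

**Stochastic approximation.** Removing Markovian noise through the Poisson equation and a perturbed Lyapunov function is classical (Benveniste et al., 1990; Kushner & Yin, 2003). Konda & Tsitsiklis (2003) use the Poisson equation for actor-critic. The closest finite-time result to our Lemma C.1 is that of Karimi et al. (2019), who assume a smooth Lyapunov function and a regular Poisson solution. We prove both properties and accommodate the projection. Our inverse is the generalized fundamental matrix of Kemeny (1981), and perturbation analysis by fundamental matrices goes back to Schweitzer (1968). The contribution here is the short, complete argument assembled from these tools.

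**Notation.** Vectors carry the Euclidean norm, bounded measurable functions the supremum norm, and linear maps the operator norm. For a measure $\xi$ we write $\xi g=\int g\,d\xi$. Operators act entrywise on vector-valued functions. The distance $d_{TV}$ is half the $L^1$ distance.

## 2. Preliminaries

**Markov Decision Process.** Let $\mathcal S$ and $\mathcal A$ be the state and action spaces, finite or continuous. Let $P$ be the transition kernel, $r$ a reward with $|r|\le\bar r$, $\gamma\in(0,1)$ the discount factor, and $\eta$ the initial distribution. A policy is a density $\pi_\theta(a|s)$, $\theta\in\mathbb R^p$, with respect to a fixed measure $da$. Define

$$
(Pv)(s,a)=\int v(s')P(ds'|s,a),\qquad
(\Pi_\theta q)(s)=\int q(s,a)\pi_\theta(a|s)\,da,\qquad
(\mathcal Ev)(s)=\eta v,
$$

and put $P_\theta=\Pi_\theta P$ and $\widehat P_\theta=\gamma P_\theta+(1-\gamma)\mathcal E$. The value function, objective and discounted visitation distribution are

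$$
V_\theta=(I-\gamma P_\theta)^{-1}\Pi_\theta r,\qquad
J(\theta)=\eta V_\theta,\qquad
\nu_\theta=(1-\gamma)\sum_{k\ge0}\gamma^k\eta P_\theta^k .
$$

Separating the term $k=0$ gives

$$
\nu_\theta=(1-\gamma)\eta+\gamma\nu_\theta P_\theta=\nu_\theta\widehat P_\theta. \tag{1}
$$

**Policy Gradient Theorem.** Write $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$, with $\psi_\theta=0$ off the support. The following identities (Sutton et al., 1999) are reproved in Lemma B.1:

$$
\Pi_\theta\psi_\theta=0,\qquad
(1-\gamma)\nabla J(\theta)=\nu_\theta\Pi_\theta\big[(r+\gamma PV_\theta)\psi_\theta\big]. \tag{2}
$$

## 3. Actor-Critic Methods

The critic approximates $V_\theta$ by $v_\omega=\phi^\top\omega$, where $\phi:\mathcal S\to\mathbb R^d$ and $\|\phi(s)\|\le1$. The TD error of a transition is

$$
\delta(s,a,s';\omega)=r(s,a)+\gamma v_\omega(s')-v_\omega(s).
$$

Let $\mathrm{proj}$ be the projection onto the ball $\|\omega\|\le\bar\omega$.

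> **Algorithm 1** (single-timescale actor-critic with Markovian sampling)
>
> Choose $\theta_0,\omega_0$ and draw $s_0,\hat s_0\sim\eta$. For $t=0,\dots,T-1$:
>
> 1. Draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_{t+1}\sim P(\cdot|s_t,a_t)$.
> 2. Draw $\hat a_t\sim\pi_{\theta_t}(\cdot|\hat s_t)$ and $\hat s'_t\sim P(\cdot|\hat s_t,\hat a_t)$.
> 3. With probability $\gamma$ set $\hat s_{t+1}=\hat s'_t$. Otherwise draw $\hat s_{t+1}\sim\eta$.
> 4. Set $\omega_{t+1}=\mathrm{proj}(\omega_t+\beta F_t)$, where $F_t=\delta(s_t,a_t,s_{t+1};\omega_t)\,\phi(s_t)$.
> 5. Set $\theta_{t+1}=\theta_t+\alpha H_t$, where $H_t=\delta(\hat s_t,\hat a_t,\hat s'_t;\omega_t)\,\psi_{\theta_t}(\hat s_t,\hat a_t)$.

Lines 2, 3 and 5 follow the sampling rule of Shen et al. (2023, Algorithm 1), which Chen & Zhao (2025) cite for their scheme. The proof of Chen & Zhao also uses this rule. Their Eqs. (20) and (28), and Step 4 in the proofs of their Lemmas C.2 and C.3, take the last state of the actor's transition to have law $P$.

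Their pseudocode, however, has $\hat s_{t+1}$ in place of $\hat s'_t$ in Line 5. We call that version the *reset variant*.

## 4. Assumptions

Let $\mu_\theta$ be the stationary distribution of $P_\theta$, and set

$$
A_\theta=\mu_\theta\big[\phi(\phi-\gamma P_\theta\phi)^\top\big],\qquad
b_\theta=\mu_\theta\big[\phi\,\Pi_\theta r\big].
$$

**Assumption 4.1.** There is $\lambda>0$ with $z^\top A_\theta z\ge\lambda\|z\|^2$ for all $\theta$ and $z$.

Thus $\|A_\theta^{-1}\|\le1/\lambda$, and the critic's target $\omega^*(\theta)=A_\theta^{-1}b_\theta$ lies in the projection ball, whose radius we take to be $\bar\omega=\bar r/\lambda$.

**Assumption 4.2** (Uniform ergodicity). There are $m>0$ and $\rho\in(0,1)$ with $d_{TV}(P_\theta^k(\cdot|s),\mu_\theta)\le m\rho^k$ for all $\theta$, $s$ and $k\ge0$.

**Assumption 4.3** (Regular policy). The density is differentiable in $\theta$, and there are $B,L_l>0$ such that, at every $(s,a)$ and for all $\theta,\theta'$,

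$$
\|\psi_\theta\|\le B,\qquad\|\psi_\theta-\psi_{\theta'}\|\le L_l\|\theta-\theta'\|.
$$

These are the assumptions of Chen & Zhao (2025) with two requirements removed: bounded support of the policy, and their pointwise Lipschitz condition 4.3(c) on the density.

## 5. Main Results

Define the critic error $\Delta_t=\omega_t-\omega^*(\theta_t)$ and the approximation error

$$
\epsilon_{\rm app}=\sup_\theta\Big(\nu_\theta\big[(v_{\omega^*(\theta)}-V_\theta)^2\big]\Big)^{1/2}.
$$

Let $L_c>0$ be any Lipschitz constant of $\omega^*$. Lemma B.1 shows that one exists.

**Theorem 5.1.** *Under Assumptions 4.1–4.3, run Algorithm 1 with $\beta=1/\sqrt T$ and $\alpha=c\beta$, where $0<c\le\lambda/(2BL_c)$. There is a constant $C$, independent of $T$, $\tau$, $\theta_0$ and $\omega_0$, such that for all integers $1\le\tau\le T/2$,*

$$
\frac1{T-\tau}\sum_{t=\tau}^{T-1}\mathbb E\Big[B^2\|\Delta_t\|^2+(1-\gamma)^2\|\nabla J(\theta_t)\|^2\Big]\le\frac C{\sqrt T}+2B^2\epsilon_{\rm app}^2. \tag{3}
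$$

To recover both bounds in Theorem 5.1 of Chen & Zhao (2025), take $\tau$ to be their mixing time $\tau_{\rm mix}\ge1$. Since $\epsilon_{\rm app}\le\bar\omega+\bar r/(1-\gamma)$, we have $\epsilon_{\rm app}^2=\mathcal O(\epsilon_{\rm app})$. Our range of $c$ contains their range $c<\lambda/(4BL_c)$.

The next result concerns only the literal pseudocode and plays no part in the proof of Theorem 5.1.

**Proposition 5.2.** *For the reset variant:*

*(a) Theorem 5.1 holds with $\epsilon_{\rm app}$ replaced by $\epsilon_{\rm app}+\gamma(1-\gamma)\bar\omega$.*

*(b) Some four-state problem satisfies Assumptions 4.1–4.3 and the two removed requirements, has $\epsilon_{\rm app}=0$, and admits no $c>0$ for which the left side of (3), with $\tau=\tau_{\rm mix}$, tends to zero.*

### 5.1. Proof Sketch

The proof follows the function

$$
W(\theta,\omega)=\frac{B}{2L_c}\|\omega-\omega^*(\theta)\|^2-(1-\gamma)J(\theta). \tag{4}
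$$

**Step 1: $W$ is smooth.** Both $\omega^*$ and $J$ are built from $\Pi_\theta$ by sums, products and uniformly bounded inverses. These operations preserve smoothness (Lemma B.1).

**Step 2: The noise telescopes.** Let $\dot W$ be the derivative of $W$ along the mean dynamics. After a correction of size $\mathcal O(\beta)$, the expected increment of $W$ is at most $\beta\dot W+\mathcal O(\beta^2)$. Since $W$ is bounded, the time average of $-\dot W$ is at most $\mathcal O(1/\sqrt T)$ (Lemma C.1).

**Step 3: The drift dominates both errors.** Completing a square bounds the bracket in (3) by $-\frac2c\dot W+2B^2\epsilon_{\rm app}^2$ (Appendix D).

## 6. Conclusion

The convergence of single-timescale actor-critic follows from the regularity of one operator inverse and one inequality for the mean dynamics. The logarithmic factors and the bounded-support condition of the earlier theorem are unnecessary. Evaluating the actor's TD error after a reset, by contrast, introduces a bias that need not vanish.

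# Supplementary Material

## A. Notation

Put $x=(\theta,\omega)$, $\bar\delta=\bar r+2\bar\omega$, and $\mathcal X=\mathbb R^p\times\{\|\omega\|<\bar\omega+\bar\delta+1\}$. Let $\mathbb E_t$ denote expectation given everything drawn before iteration $t$, which includes $x_t$, $s_t$ and $\hat s_t$. For a function $Y$ on $\mathcal X$, write

$$
\operatorname{avg}Y=\frac1{T-\tau}\sum_{t=\tau}^{T-1}\mathbb E\,Y(x_t).
$$

With $\delta_\omega=r+\gamma Pv_\omega-v_\omega$, define

$$
f_x=\Pi_\theta(\delta_\omega\phi),\qquad
h_x=\Pi_\theta(\delta_\omega\psi_\theta),\qquad
\bar f(x)=\mu_\theta f_x=b_\theta-A_\theta\omega,\qquad
\bar h(x)=\nu_\theta h_x .
$$

For the reset variant, replace $Pv_\omega$ by $\gamma Pv_\omega+(1-\gamma)\eta v_\omega$ in $h_x$. In both cases $\mathbb E_tF_t=f_{x_t}(s_t)$ and $\mathbb E_tH_t=h_{x_t}(\hat s_t)$. The derivative of a function $W$ along the mean dynamics is

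$$
\dot W=\langle\nabla_\omega W,\bar f\rangle+c\,\langle\nabla_\theta W,\bar h\rangle .
$$

## B. Preliminary Lemmas

Call a map from $\mathbb R^p$ or $\mathcal X$ into a Banach space *BL* if it is bounded and Lipschitz. Call it *smooth* if it is BL and has a BL Fréchet derivative.

**Closure rule.** Each of the two classes is closed under sums, under bounded bilinear products, and under inversion when the inverse is uniformly bounded.

For products this is the product rule, in difference or differential form. For inverses, the identity

$$
\Phi(x)^{-1}-\Phi(y)^{-1}=\Phi(x)^{-1}\big(\Phi(y)-\Phi(x)\big)\Phi(y)^{-1}
$$

shows that $\Phi^{-1}$ is Lipschitz. If $\Phi$ is smooth, it also gives $D(\Phi^{-1})=-\Phi^{-1}(D\Phi)\Phi^{-1}$, which is a product of BL maps.

**Lemma B.1.** *The maps $\Pi_\theta$, $\omega^*(\theta)$ and $J(\theta)$ are smooth, and (2) holds. Moreover, there are smooth operator-valued maps $Z_\theta$ and $\widehat Z_\theta$ such that, for every bounded measurable $g$ on $\mathcal S$,*

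$$
(I-P_\theta)Z_\theta g=g-\mu_\theta g,\qquad
(I-\widehat P_\theta)\widehat Z_\theta g=g-\nu_\theta g. \tag{5}
$$

## C. Markovian Noise

**Lemma C.1.** *Let $W:\mathcal X\to\mathbb R$ be any smooth function with $W(\theta,\mathrm{proj}\,\omega)\le W(\theta,\omega)$. Run Algorithm 1 or its reset variant with $\beta=1/\sqrt T$ and $\alpha=c\beta$, for any fixed $c>0$. Then, for $1\le\tau\le T/2$,*

$$
\operatorname{avg}(-\dot W)\le C_W/\sqrt T,
$$

*where $C_W$ is independent of $T$, $\tau$ and $x_0$.*

## D. Proof of Main Theorem

*Proof of Theorem 5.1.* Take $W$ from (4). It is smooth on $\mathcal X$ by Lemma B.1 and the closure rule. Projection does not increase it, because $\omega^*(\theta)$ lies in the projection ball. Hence Lemma C.1 applies. Write $\Delta=\omega-\omega^*(\theta)$ and $G=(1-\gamma)\nabla J(\theta)$.

By the two identities in (2),

$$
\bar h-G=\gamma\,\nu_\theta\Pi_\theta\big[\psi_\theta\,P(v_\omega-V_\theta)\big].
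$$

By (1), $\gamma\nu_\theta P_\theta\le\nu_\theta$ as measures. Since $|v_\omega-v_{\omega^*(\theta)}|\le\|\Delta\|$, we obtain

$$
\|\bar h-G\|\le B\gamma\,\nu_\theta P_\theta|v_\omega-V_\theta|\le B\,\nu_\theta|v_\omega-V_\theta|\le B\big(\|\Delta\|+\epsilon_{\rm app}\big). \tag{6}
$$

Now use $\bar f=-A_\theta\Delta$, $\|D\omega^*\|\le L_c$ and $\lambda/(cL_c)\ge2B$:

$$
\begin{aligned}
\frac2c\dot W
&=-\frac{2B}{cL_c}\Delta^\top A_\theta\Delta-\frac{2B}{L_c}\big\langle\Delta,(D\omega^*)\bar h\big\rangle-2\langle G,\bar h\rangle\\
&\le-4B^2\|\Delta\|^2+2B\|\Delta\|\,\|\bar h\|-2\langle G,\bar h\rangle\\
&\le-3B^2\|\Delta\|^2+\|\bar h\|^2-2\langle G,\bar h\rangle\\
&=-3B^2\|\Delta\|^2+\|\bar h-G\|^2-\|G\|^2\\
&\le-B^2\|\Delta\|^2-\|G\|^2+2B^2\epsilon_{\rm app}^2 .
\end{aligned}
$$

The last line follows from (6). Averaging along the iterates and applying Lemma C.1 gives (3) with $C=2C_W/c$. $\square$

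## E. Proof of Propositions

*Proof of Proposition 5.2.* (a) Since $\Pi_\theta\psi_\theta=0$, the reset variant has

$$
\bar h(x)=\nu_\theta\Pi_\theta\big[(r+\gamma^2Pv_\omega)\psi_\theta\big], \tag{7}
$$

whereas Algorithm 1 has $\gamma$ in place of $\gamma^2$. For $\|\omega\|\le\bar\omega$ the two differ by at most $B\gamma(1-\gamma)\bar\omega$. Add this term to (6) and repeat Appendix D.

(b) Let $\mathcal S=\mathcal A=\{-1,1\}^2$, $\gamma=1/2$ and $\theta\in\mathbb R$. Take $\eta$ uniform and one-hot features, and let the next state equal the action. For $s=(i,j)$ and $a=(k,l)$, set

$$
r(s,a)=4(j-i)+2k-l,\qquad
\pi_\theta(a|s)=\tfrac18(2+k\cos\theta+l\sin\theta).
$$

The policy is infinitely differentiable, periodic and larger than $1/16$, so all the policy assumptions hold. The chain reaches $\mu_\theta=\pi_\theta$ in one step, which gives Assumption 4.2. Assumption 4.1 holds because

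$$
z^\top A_\theta z=\mu_\theta(z^2)-\tfrac12(\mu_\theta z)^2\ge\tfrac12\mu_\theta(z^2)\ge\|z\|^2/32 .
$$

Under $\pi_\theta$, the means of $k$ and $l$ are $\frac12\cos\theta$ and $\frac12\sin\theta$. Substitution in the Bellman equation verifies that $V_\theta(i,j)=4(j-i)+\sin\theta$. Hence $\omega^*(\theta)=V_\theta$, $\epsilon_{\rm app}=0$ and $J(\theta)=\sin\theta$.

The function $r+\frac14PV_\theta$ equals $k$ plus terms free of the action, and $\Pi_\theta(k\psi_\theta)=-\frac12\sin\theta$. So (7) gives

$$
\big|\bar h+\tfrac12\sin\theta\big|\le\tfrac B4\|\Delta\|.
$$

For $W=-\cos\theta$ it follows that

$$
-\tfrac2c\dot W=-2\bar h\sin\theta\ge\sin^2\theta-\tfrac B2\|\Delta\|=1-J'(\theta)^2-\tfrac B2\|\Delta\| .
$$

By Lemma C.1 and Jensen's inequality, for every $c>0$,

$$
\operatorname{avg}\big(|J'|^2\big)+\tfrac B2\big(\operatorname{avg}\|\Delta\|^2\big)^{1/2}\ge1-\mathcal O(1/\sqrt T).
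$$

The two averages therefore cannot both tend to zero. $\square$

## F. Proof of Preliminary Lemmas

*Proof of Lemma B.1.*

**Step 1: The policy operator.** Fix $s$. Since $\nabla\pi_\theta=\pi_\theta\psi_\theta$, we have $\int\|\nabla\pi_\theta\|\,da\le B$. Integrating along a segment gives $\int|\pi_\theta-\pi_{\theta'}|\,da\le B\|\theta-\theta'\|$. Therefore

$$
\int\|\nabla\pi_\theta-\nabla\pi_{\theta'}\|\,da
\le\int\big(B|\pi_\theta-\pi_{\theta'}|+\pi_{\theta'}\|\psi_\theta-\psi_{\theta'}\|\big)\,da
\le(B^2+L_l)\|\theta-\theta'\|.
$$

A second integration along a segment gives

$$
\int|\pi_{\theta+z}-\pi_\theta-z^\top\nabla\pi_\theta|\,da\le\tfrac12(B^2+L_l)\|z\|^2 .
$$

These bounds are uniform in $s$, so they hold in operator norm. Thus $\Pi_\theta$ is smooth, with $\nabla(\Pi_\theta q)=\Pi_\theta(q\psi_\theta)$ for fixed $q$. Taking $q=1$ gives $\Pi_\theta\psi_\theta=0$.

**Step 2: The inverses.** Let $N_\theta=P_\theta-\mathcal E$. This operator is smooth, has norm at most $2$, and annihilates constants. By induction, $N_\theta^kg$ and $P_\theta^kg$ differ by a constant. Hence, by Assumption 4.2,

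$$
\|N_\theta^{k+1}g\|=\big\|N_\theta(P_\theta^kg-\mu_\theta g)\big\|\le4m\rho^k\|g\|.
$$

Since $\widehat P_\theta-\mathcal E=\gamma N_\theta$, the Neumann series

$$
Z_\theta=\sum_{k\ge0}N_\theta^k=(I-P_\theta+\mathcal E)^{-1},\qquad
\widehat Z_\theta=\sum_{k\ge0}\gamma^kN_\theta^k=(I-\widehat P_\theta+\mathcal E)^{-1}
$$

converge and have norm at most $1+4m/(1-\rho)$. Both are smooth by the closure rule.

Stationarity gives $\mu_\theta(I-P_\theta+\mathcal E)=\eta$, that is, $\mu_\theta=\eta Z_\theta$. Consequently

$$
(I-P_\theta)Z_\theta g=g-\mathcal EZ_\theta g=g-\mu_\theta g .
$$

By (1), the same computation applies to $\widehat P_\theta$ and $\nu_\theta$. This proves (5).

**Step 3: The target and the objective.** The closure rule now shows in turn that $\mu_\theta=\eta Z_\theta$, $A_\theta$, $b_\theta$ and $\omega^*=A_\theta^{-1}b_\theta$ are smooth. Since $\|(I-\gamma P_\theta)^{-1}\|\le1/(1-\gamma)$, so are $V_\theta$ and $J$. Differentiating $V_\theta=\Pi_\theta(r+\gamma PV_\theta)$ gives

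$$
(I-\gamma P_\theta)\nabla V_\theta=\Pi_\theta\big[(r+\gamma PV_\theta)\psi_\theta\big].
$$

Apply $\nu_\theta$, and use $\nu_\theta(I-\gamma P_\theta)=(1-\gamma)\eta$ from (1), to obtain (2). $\square$

## G. Proof of Markovian Noise

*Proof of Lemma C.1.* Let $t\ge1$. All implied constants are deterministic and independent of $t$, $T$, $\tau$ and $x_0$.

**Step 1: Taylor expansion.** Since $\|\omega_t\|\le\bar\omega$, we have $\|F_t\|\le\bar\delta$ and $\|H_t\|\le B\bar\delta$. The unprojected update therefore lies in $\mathcal X$, and $\|x_{t+1}-x_t\|=\mathcal O(\beta)$ because projection is nonexpansive. Define functions on $\mathcal S$ by

$$
g_x=\langle\nabla_\omega W(x),f_x\rangle,\qquad
\hat g_x=c\,\langle\nabla_\theta W(x),h_x\rangle,
$$

so that $\dot W(x)=\mu_\theta g_x+\nu_\theta\hat g_x$. By hypothesis, $W(x_{t+1})\le W(\theta_t+c\beta H_t,\,\omega_t+\beta F_t)$. Since $\nabla W$ is Lipschitz,

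$$
\mathbb E_tW(x_{t+1})\le W(x_t)+\beta g_{x_t}(s_t)+\beta\hat g_{x_t}(\hat s_t)+\mathcal O(\beta^2). \tag{8}
$$

**Step 2: The correction.** Put $u_x=Z_\theta g_x$ and $\hat u_x=\widehat Z_\theta\hat g_x$. Each of $Z_\theta$, $\widehat Z_\theta$, $\Pi_\theta$, $\psi_\theta$, $v_\omega$ and $\nabla W$ is BL in $x$. By the closure rule, so are $u_x$ and $\hat u_x$, in the supremum norm. Replacing $x_{t+1}$ by $x_t$ in them thus costs $\mathcal O(\beta)$ on every sample path.

The conditional law of $s_{t+1}$ is $P_{\theta_t}(\cdot|s_t)$, so (5) gives

$$
\begin{aligned}
\mathbb E_t\,u_{x_{t+1}}(s_{t+1})
&=(P_{\theta_t}u_{x_t})(s_t)+\mathcal O(\beta)\\
&=u_{x_t}(s_t)-g_{x_t}(s_t)+\mu_{\theta_t}g_{x_t}+\mathcal O(\beta).
\end{aligned}\tag{9}
$$

The conditional law of $\hat s_{t+1}$ is $\widehat P_{\theta_t}(\cdot|\hat s_t)$, so the same identity holds for $\hat u$, $\hat g$, $\hat s$ and $\nu$.

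**Step 3: Telescoping.** The variables

$$
M_t=W(x_t)+\beta u_{x_t}(s_t)+\beta\hat u_{x_t}(\hat s_t)
$$

are uniformly bounded. Add $\beta$ times each version of (9) to (8). The terms $g_{x_t}(s_t)$ and $\hat g_{x_t}(\hat s_t)$ cancel, leaving

$$
\mathbb E_tM_{t+1}\le M_t+\beta\dot W(x_t)+\mathcal O(\beta^2).
$$

Take expectations, sum over $\tau\le t<T$, and divide by $\beta(T-\tau)\ge\sqrt T/2$:

$$
\operatorname{avg}(-\dot W)\le\frac{\mathbb EM_\tau-\mathbb EM_T}{\beta(T-\tau)}+\mathcal O(\beta)=\mathcal O(1/\sqrt T).\qquad\square
$$
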